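\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\mat}{\mathbf{Mat}}
\DeclareMathOperator{\ten}{Ten}
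\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\title{A short proof of robust second-order error bounds\\
for tensor BUG integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the robust second-order error bound of Kusch and Sulz
for their parallel and augmented basis-update \& Galerkin (BUG) integrators for
Tucker tensors. As in their analysis, the right-hand side is bounded and
Lipschitz continuous, its normal components are small at the current and the
doubled rank, and non-autonomous problems need some regularity in time. For
tensors of order $d$, one identity between orthogonal projectors splits the
local error into $2d+1$ terms, and one lemma bounds them all. The proof needs
neither the midpoint rule nor third derivatives, and the constants are explicit.
The argument extends to tree tensor networks, for which the bound had been
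stated without proof. There, the parallel integrator requires the correction of
one formula: we show by an example that the printed version is not of second
order.
\end{abstract}

\section{Introduction}

We consider the low-rank time integration of a tensor differential equation
\begin{equation}\label{eq:ode}
 \dot A(t)=F(t,A(t)),\qquad A(t_0)=A_0\in\C^{n_1\times\dots\times n_d},
 \qquad t_0\le t\le t_0+T .
\end{equation}
Dynamical low-rank approximation \cite{KL07,KL10} replaces $A(t)$ by a Tucker
tensor or a tree tensor network and evolves only its factors. The equations for
these factors contain inverses of small singular values. One therefore asks for
integrators whose error bounds are \emph{robust}, that is, independent of these
singular values.

Robust first-order bounds are known for the projector-splitting integrator
\cite{LO14,KLW16,CLW21} and for basis-update \& Galerkin (BUG) integrators
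\cite{CL22}, including their augmented \cite{CKL22,CLS23} and parallel
\cite{CKL24,CKLS24} forms. For matrices, BUG integrators of second order were
found in \cite{CEKL24,K25}, and of higher order in \cite{NR26,HKS26,Z26}. Kusch
and Sulz \cite{KS26} constructed a parallel and an augmented second-order
integrator for tensors. Their main result \cite[Theorem~3.3]{KS26} is the bound
\begin{equation}\label{eq:target}
 \|Y^n-A(t_n)\|\le c_0\delta+c_1h^2+c_2h\eps_r+c_3\eps_{2r}+c_4n\vartheta
\end{equation}
for the parallel Tucker integrator, with robust constants. Here $F$ is bounded,
Lipschitz continuous and sufficiently regular in time, $h$ is the step size,
$\delta$ the initial error and $\vartheta$ the truncation tolerance. The numbers
$\eps_r$ and $\eps_{2r}$ bound the normal components of $F$ at the current and
the doubled rank. The proof, the only one we know of, takes five lemmas. It
approximates the solution at the half step, expands the solution and the
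substeps by the midpoint rule, shows that the updated bases are accurate, and
then goes through the $2^d$ blocks of the new core. A further argument treats
the augmented integrator \cite[Theorem~4.1]{KS26}. For tree tensor networks, the
bound is stated without proof \cite[Theorem~5.3]{KS26}.

We prove \eqref{eq:target} for the parallel Tucker integrator without any of
these four steps. Each substep is a Galerkin approximation in a fixed subspace,
and the output is a sum of projections of $d+1$ such approximations. The
identity \eqref{eq:identity} decomposes the exact solution in the same way, with
$d$ remainders. Gronwall's inequality bounds the errors of the substeps, and the
remainders are integrals of normal components. The bound for the augmented
Tucker integrator then follows in three lines.

Several ingredients are known. The Gronwall estimate \eqref{eq:gronwall} is the
usual tool for the final Galerkin step of a BUG integrator
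\cite{CL22,CEKL24,HKS26,KS26}; we apply it to all substeps.
Lemma~\ref{lem:pre} is the algebraic content of \cite[Lemmas~3.4
and~3.5]{KS26}. That the blocks dropped by a parallel integrator are normal
components is the idea behind \cite{CKL24,CKLS24}. The identity
\eqref{eq:identity} combines the telescoping sum familiar from the higher-order
SVD \cite{H12} with the form of the Tucker tangent projector \cite{KL10}. Our
contribution is the way these pieces are put together, and we prove each of them.

On trees, the same identity gives a recursion for the local error. We obtain
\eqref{eq:target} for the augmented tree integrator as printed in \cite{KS26},
and for the parallel tree integrator after correcting one formula in its
augmentation step. Without a correction, \eqref{eq:target} is false for that
integrator. The Tucker case is not affected.

Section~\ref{sec:recap} fixes notation and recalls the estimate for a Galerkin
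step. Section~\ref{sec:par} proves the main theorem, and Section~\ref{sec:aug}
deduces the bound for the augmented Tucker integrator. Section~\ref{sec:ttn}
treats tree tensor networks.

\section{Recap: Projectors and Galerkin steps}\label{sec:recap}

The norm $\|\cdot\|$ is the Frobenius norm. Calligraphic letters denote
orthogonal projectors on $\C^{n_1\times\dots\times n_d}$, and
$\cP^\perp=\cI-\cP$. We say that $\cP$ \emph{fixes} $Z$ if $\cP Z=Z$. We write
$\cP\le\cG$ if the range of $\cP$ lies in that of $\cG$; then $\cG\cP=\cP$ and
$\|\cG^\perp Z\|\le\|\cP^\perp Z\|$. For commuting projectors, telescoping gives
\begin{equation}\label{eq:tele}
 (\cP_1\cdots\cP_m)^\perp=\sum_{i=1}^m\cP_1\cdots\cP_{i-1}\cP_i^\perp,
 \qquad\text{hence}\qquad
 \|(\cP_1\cdots\cP_m)^\perp Z\|\le\sum_{i=1}^m\|\cP_i^\perp Z\|.
\end{equation}

Let $\mat_i(Z)$ be the matricization whose rows are indexed by mode $i$, and let
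$\ten_i$ be its inverse. A \emph{column projector} in mode $i$ multiplies
$\mat_i(Z)$ from the left by $\bU\bU^*$, and a \emph{row projector} multiplies
it from the right by $\bV\bV^*$, where the \emph{bases} $\bU,\bV$ have
orthonormal columns. Column and row projectors in the same mode commute, and a
column projector in mode $j\ne i$ is a row projector in mode $i$. We write
$\col_i(Z_1,Z_2,\dots)$ and $\row_i(Z_1,Z_2,\dots)$ for the smallest column and
row projector that fix the listed tensors.

We describe one step from $Y^0$ at time $t_0$ to $Y^1$ at time $t_1=t_0+h$. Let
$X$ be the exact solution of $\dot X=F(t,X)$ with $X(t_0)=Y^0$, and put
$X^1=X(t_1)$ and $F^0=F(t_0,Y^0)$. For a projector $\cG$ that fixes $Y^0$, the
\emph{Galerkin step} is
\[
 \Phi(\cG):=Y(t_1),\qquad\text{where}\quad \dot Y=\cG F(t,Y),\quad Y(t_0)=Y^0 .
\]
If $F(t,\cdot)$ has Lipschitz constant $L$, then
\begin{equation}\label{eq:gronwall}
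 \|\cG X^1-\Phi(\cG)\|\le(\ee^{Lh}-1)\max_{t_0\le t\le t_1}\|\cG^\perp X(t)\|.
\end{equation}
Indeed, $E=\cG X-Y$ vanishes at $t_0$ and satisfies
$\|\dot E\|\le L\|X-Y\|\le L\|E\|+L\|\cG^\perp X\|$, so Gronwall's inequality
applies.

\section{The parallel integrator for Tucker tensors}\label{sec:par}

\subsection{Formulation with projectors}\label{sec:alg}

Let $Y^0$ have multilinear rank $r=(r_1,\dots,r_d)$, and put
$\cP_i^0=\col_i(Y^0)$ and $\cQ_i^0=\row_i(Y^0)$. The integrator of
\cite[Section~3.1]{KS26} consists of the following steps. As in \cite{KS26}, the
differential equations of the substeps are taken to be solved exactly.
\begin{enumerate}
\item \textbf{Pre-augment.} Compute bases $\wh\bU_i$ and $\wh\bV_i$, with at
most $2r_i$ columns, for
\begin{equation}\label{eq:pre}
 \cP_i=\col_i(Y^0,\ \cQ_i^0F^0),\qquad
 \cQ_i=\row_i(Y^0,\ \cP_i^0\cE_iF^0),\qquad\text{where }
 \cE_i=\prod_{j\ne i}\cP_j .
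\end{equation}
The row projector $\cE_i$ fixes both tensors that define $\cQ_i$, so
\begin{equation}\label{eq:nest}
 \cP_i^0\le\cP_i,\qquad \cQ_i^0\le\cQ_i\le\cE_i .
\end{equation}
Accordingly, $\wh\bV_i$ is stored in the form
$\wh\bV_i^*=\wh\bQ_i^\top\bigotimes_{j\ne i}\wh\bU_j^\top$.
\item \textbf{Integrate} in parallel the $\bK_i$-steps, $i=1,\dots,d$, and the
$C$-step,
\begin{align*}
 \dot\bK_i&=\mat_i\bigl(F(t,\ten_i(\bK_i\wh\bV_i^*))\bigr)\wh\bV_i,
 &\bK_i(t_0)&=\mat_i(Y^0)\wh\bV_i,\\
 \dot C&=\textstyle F\bigl(t,C\bigtimes_j\wh\bU_j\bigr)\bigtimes_j\wh\bU_j^*,
 &C(t_0)&=\textstyle Y^0\bigtimes_j\wh\bU_j^* .
\end{align*}
\item \textbf{Augment.} Let $[\wh\bU_i,\wt\bU_i]$ be an orthonormal basis of the
range of $[\wh\bU_i,\bK_i(t_1)]$. Form the Tucker tensor $\wh Y^1$ with these
bases and the following core. The block belonging to $\wh\bU_1,\dots,\wh\bU_d$
is $C(t_1)$. The block in which only $\wh\bU_i$ is replaced by $\wt\bU_i$ is
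$\ten_i(\wt\bU_i^*\bK_i(t_1)\wh\bQ_i^\top)$. All other blocks are zero.
\item \textbf{Truncate} $\wh Y^1$ to $Y^1$ with tolerance $\vartheta$, so that
$\|Y^1-\wh Y^1\|\le c\vartheta$. For the higher-order SVD with tolerance
$\vartheta$ in each mode, \eqref{eq:tele} allows $c=d$.
\end{enumerate}

Step 2 consists of Galerkin steps written in coordinates:
$\ten_i(\bK_i(t_1)\wh\bV_i^*)=\Phi(\cQ_i)$ and
$C(t_1)\bigtimes_j\wh\bU_j=\Phi(\cD)$, where $\cD=\cP_1\cdots\cP_d$. In step 3,
the block with $\wt\bU_i$ contributes the tensor whose $i$th matricization is
$\wt\bU_i\wt\bU_i^*\bK_i(t_1)\wh\bV_i^*
=(\bI-\wh\bU_i\wh\bU_i^*)\bK_i(t_1)\wh\bV_i^*$. Therefore
\begin{equation}\label{eq:output}
 \wh Y^1=\Phi(\cD)+\sum_{i=1}^d\cP_i^\perp\,\Phi(\cQ_i).
\end{equation}
We never use that $\cP_i$ and $\cQ_i$ are the smallest projectors fixing the
tensors in \eqref{eq:pre}. Extra columns from a rank-deficient QR decomposition
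preserve \eqref{eq:nest} and are allowed.

\subsection{Robust second-order error bound}

We make the following assumptions, of which A1 and A2 refer to every step.
\begin{itemize}
\item[A1] $F$ is continuous, bounded by $B$, and Lipschitz continuous in its
second argument with constant $L>0$. Moreover,
$\|\dot X(t)-\dot X(t_0)\|\le M(t-t_0)$ on $[t_0,t_1]$.
\item[A2] The normal components in each mode $i$ satisfy
\[
 \|(\cP_i^0)^\perp(\cQ_i^0)^\perp F^0\|\le\eps_r,\qquad
 \|\cP_i^\perp\cQ_i^\perp F(t,Z)\|\le\eps_{2r}
\]
for $t\in[t_0,t_1]$ and all $Z=\cP_i\cQ_iZ$ with $\|Z-Y^0\|\le Bh$.
\item[A3] The initial value satisfies $\|Y^0-A_0\|\le\delta$.
\end{itemize}
These are the hypotheses used in \cite{KS26}. For autonomous $F$, the last
condition in A1 holds automatically with $M=LB$. Otherwise it follows from a
bound on $\ddot X$, whereas \cite{KS26} uses derivatives up to order three.
Assumption A2 is the bound in \cite[A2]{KS26} for
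$(\bI-\bU\bU^*)\mat_i(F)(\bI-\bV\bV^*)$ at $\bU\bS\bV^*$, for the two pairs of
bases to which it is applied there; see also Remark~\ref{rem:A2}. Our $\eps_r$
and $\eps_{2r}$ are maxima over the steps, denoted by $\eps_r^{\max}$ and
$\eps_{2r}^{\max}$ in \cite{KS26}.

\begin{theorem}\label{thm:main}
Assume A1--A3 and let $N=d+1$. For every $h>0$ and $t_n=t_0+nh\le t_0+T$, the
result of $n$ steps of the parallel Tucker integrator satisfies
\begin{equation}\label{eq:bound}
 \|Y^n-A(t_n)\|\le \ee^{LT}(\delta+c\,n\vartheta)
 +2N(\ee^{LT}-1)\Bigl(\frac M2h^2+Nh\eps_r+\frac{\eps_{2r}}L\Bigr).
\end{equation}
In particular, \eqref{eq:target} holds with constants independent of singular
values, ranks and mode sizes.
\end{theorem}

The proof has three parts. Lemma~\ref{lem:pre} shows that the pre-augmented
spaces nearly contain $F^0$. Lemma~\ref{lem:key} deduces that they contain the
whole trajectory $X(t)$ up to $\eta$, and that one integration improves $\eta$
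to $\mu$, where
\begin{equation}\label{eq:mu}
 \eta=\frac M2h^2+Nh\eps_r,\qquad
 \mu=(\ee^{Lh}-1)\Bigl(\eta+\frac{\eps_{2r}}L\Bigr)\ \ge\ h(L\eta+\eps_{2r}).
\end{equation}
Finally, we write the local error as a sum of terms of norm at most $\mu$.

\begin{lemma}\label{lem:pre}
Under A2, $\|\cP_i^\perp F^0\|+\|\cQ_i^\perp F^0\|\le N\eps_r$ for every $i$.
\end{lemma}

\begin{proof}
Let $R=(\cI-\cP_i^0)(\cI-\cQ_i^0)F^0$, so that $\|R\|\le\eps_r$. Since
$\cP_i^\perp\cP_i^0=0$ and $\cQ_i^\perp\cQ_i^0=0$,
\begin{equation}\label{eq:split}
 \cP_i^\perp F^0=\cP_i^\perp R+\cP_i^\perp\cQ_i^0F^0,\qquad
 \cQ_i^\perp F^0=\cQ_i^\perp R+\cQ_i^\perp\cP_i^0F^0 .
\end{equation}
By \eqref{eq:pre}, $\cP_i^\perp\cQ_i^0F^0=0$, so $\|\cP_i^\perp F^0\|\le\eps_r$
for all $i$. Again by \eqref{eq:pre},
$\cQ_i^\perp\cP_i^0F^0=\cQ_i^\perp\cP_i^0\cE_i^\perp F^0$, which has norm at
most $(d-1)\eps_r$ by \eqref{eq:tele}. Thus $\|\cQ_i^\perp F^0\|\le d\eps_r$.
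\end{proof}

\begin{lemma}\label{lem:key}
Assume A1. Let $\cP,\cQ$ be commuting projectors that fix $Y^0$, satisfy
$\|\cP^\perp F^0\|+\|\cQ^\perp F^0\|\le N\eps_r$, and obey the second bound in
A2. Then
\begin{itemize}
\item[(a)] $\|(\cP\cQ)^\perp X(t)\|\le\eta$ for $t_0\le t\le t_1$;
\item[(b)] $\|\cG X^1-\Phi(\cG)\|\le\mu$ for every projector $\cG\ge\cP\cQ$;
\item[(c)] $\|\cP^\perp\cQ^\perp X^1\|\le\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
By A1,
\begin{equation}\label{eq:taylor}
 \|X(t)-Y^0-(t-t_0)F^0\|\le Mh^2/2 .
\end{equation}
Applying $(\cP\cQ)^\perp$ and using \eqref{eq:tele} gives (a). Then (b) follows
from \eqref{eq:gronwall}. For (c), let $Z(t)=\cP\cQ X(t)$. We have
$\|Z(t)-Y^0\|\le\|X(t)-Y^0\|\le Bh$, so A2 and (a) give
\[
 \|\cP^\perp\cQ^\perp\dot X(t)\|
 \le\|\cP^\perp\cQ^\perp F(t,Z(t))\|+L\|X(t)-Z(t)\|\le\eps_{2r}+L\eta .
\]
Integrate over $[t_0,t_1]$ and use $\cQ^\perp Y^0=0$.
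\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expand $\cD^\perp$ by \eqref{eq:tele} and multiply the $i$th term from the right
by $\cQ_i+\cQ_i^\perp$. Since $\cP_j\cQ_i=\cQ_i$ for $j\ne i$ by
\eqref{eq:nest}, we obtain
\begin{equation}\label{eq:identity}
 \cI=\cD+\sum_{i=1}^d\cP_i^\perp\cQ_i
      +\sum_{i=1}^d\cP_1\cdots\cP_{i-1}\,\cP_i^\perp\cQ_i^\perp .
\end{equation}
Apply this to $X^1$ and subtract \eqref{eq:output}:
\[
 X^1-\wh Y^1=\bigl[\cD X^1-\Phi(\cD)\bigr]
 +\sum_{i=1}^d\cP_i^\perp\bigl[\cQ_iX^1-\Phi(\cQ_i)\bigr]
 +\sum_{i=1}^d\cP_1\cdots\cP_{i-1}\bigl[\cP_i^\perp\cQ_i^\perp X^1\bigr].
\]
We have $\cQ_i\ge\cP_i\cQ_i$ and $\cD=\cP_i\cE_i\ge\cP_i\cQ_i$. By the two
lemmas, every bracket has norm at most $\mu$, so
\begin{equation}\label{eq:local}
 \|X^1-\wh Y^1\|\le(2d+1)\mu=(2N-1)\mu .
\end{equation}
The exact flow over one step has Lipschitz constant $\ee^{Lh}$. Hence the global
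errors $g_k=\|Y^k-A(t_k)\|$ satisfy $g_0\le\delta$ and
$g_{k+1}\le\ee^{Lh}g_k+2N\mu+c\vartheta$. The sum $\sum_{k<n}\ee^{Lkh}$ is at
most $(\ee^{LT}-1)/(\ee^{Lh}-1)$ and at most $n\ee^{LT}$, which gives
\eqref{eq:bound}.
\end{proof}

\begin{remark}\label{rem:A2}
Assumption A2 follows from the usual hypothesis that $F$ is nearly tangent to
the low-rank manifolds; see Lemma~\ref{lem:tangent}. The projector displayed in
\cite[Eq.~(11)]{KS26} can have a larger range than the tangent space, and a bound
for that projector alone would not suffice. For
$Y^0=e_1^{\otimes3}+e_2^{\otimes3}\in\C^{3\times2\times2}$ it is the identity,
yet for the constant field $F=e_3\otimes e_1\otimes e_2$ the integrator never
leaves $Y^0$. The mode-wise bounds listed in \cite[A2]{KS26} must therefore be
read as part of the hypothesis, as we have done.
\end{remark}

\section{The augmented integrator for Tucker tensors}\label{sec:aug}

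The integrator of \cite[Section~4.1]{KS26} computes the same bases
$[\wh\bU_i,\wt\bU_i]$ as above. Let $\cP_i^1$ be their column projectors and
$\cD^1=\cP_1^1\cdots\cP_d^1$. The integrator then truncates $\Phi(\cD^1)$.

\begin{theorem}\label{thm:aug}
Under A1--A3, the augmented Tucker integrator satisfies \eqref{eq:bound} with
$N=d+1$.
\end{theorem}

\begin{proof}
The projector $\cD^1$ fixes the parallel result $\wh Y^1$, so
$\|X^1-\cD^1X^1\|\le(2N-1)\mu$ by \eqref{eq:local}. Since $\cD^1\ge\cD$,
Lemma~\ref{lem:key}(b) gives $\|\cD^1X^1-\Phi(\cD^1)\|\le\mu$. The local error
before truncation is thus at most $2N\mu$, and we sum as before.
\end{proof}

\section{Integrators for tree tensor networks}\label{sec:ttn}

Let $\bar\tau$ be a rooted tree with leaves $1,\dots,d$ in which every inner
node has at least two children. We identify a node with the subtree below it,
write $\tau=(\tau_1,\dots,\tau_m)$ for an inner node and its children, and let
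$|\tau|$ be the number of nodes of $\tau$. From now on $N=|\bar\tau|$, also in
\eqref{eq:bound} and \eqref{eq:mu}. Tucker tensors belong to the tree of height
one.

For $\tau\ne\bar\tau$, let $\mat_\tau(Z)$ be the matricization whose rows are
indexed by the modes in $\tau$. Its ranks $r=(r_\tau)$ form the \emph{tree rank}
of $Z$. A tensor has tree rank at most $r$ exactly if it is a network of basis
matrices and connecting tensors with bond dimensions $r_\tau$, and the tensors
of a fixed tree rank form a manifold; see \cite{H12,CLW21}. Column and row
projectors at $\tau$ are defined through $\mat_\tau$. A column projector at
$\tau_i$ is a column projector at $\tau$ and a row projector at $\tau_j$ for
$j\ne i$. A row projector at $\tau$ is a row projector at each $\tau_i$.

\subsection{Formulation with projectors}

Let $Y^0$ have tree rank $r$, and put $\cP_\tau^0=\col_\tau(Y^0)$,
$\cQ_\tau^0=\row_\tau(Y^0)$ and $\cQ_{\bar\tau}=\cI$. The two sweeps of
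\cite[Sections~5.1.1 and~5.1.2]{KS26} compute, for $\tau\ne\bar\tau$, bases with
at most $2r_\tau$ columns for
\begin{equation}\label{eq:pretree}
\begin{aligned}
 \cP_\tau&=\col_\tau(Y^0,\ \cQ_\tau^0\cD_\tau F^0),\quad
 &\cD_\tau&=\textstyle\prod_i\cP_{\tau_i}
 &&\text{(leaves to root)},\\
 \cQ_\tau&=\row_\tau(Y^0,\ \cP_\tau^0\cE_\tau F^0),\quad
 &\cE_{\tau_i}&=\textstyle\cQ_\tau\prod_{j\ne i}\cP_{\tau_j}
 &&\text{(root to leaves)},
\end{aligned}
\end{equation}
where $\cD_\tau=\cI$ at a leaf. As in \eqref{eq:nest},
\begin{equation}\label{eq:nesttree}
 \cP_\tau^0\le\cP_\tau\le\cD_\tau,\qquad \cQ_\tau^0\le\cQ_\tau\le\cE_\tau .
\end{equation}
For every node, including the root, put $\cG_\tau=\cQ_\tau\cD_\tau$. To compare
with \cite{KS26}, note that the restrictions used there, composed from the root
down to $\tau$, multiply $\mat_\tau$ by the basis of $\cQ_\tau^0$ or $\cQ_\tau$.
Thus the tensors called $F_\tau(Y_\tau^0)$ and $\wh C^0_{F_\tau}$ there are the
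coordinates of $\cQ_\tau^0F^0$ and $\cG_\tau F^0$, and the differential equation
at $\tau$ in \cite[Section~5.1.3]{KS26} computes $\Phi(\cG_\tau)$.

Both integrators build tensors $W_\tau=\cQ_\tau W_\tau$ and updated column
projectors $\cP_\tau^1$ from the leaves to the root. At a leaf,
$W_\tau=\Phi(\cQ_\tau)$, and $\cP_\tau^1$ is the smallest column projector with
$\cP_\tau^1\ge\cP_\tau$ that fixes $W_\tau$.

\paragraph{The parallel integrator.}
At inner nodes, $\cP_\tau^1$ is obtained from $W_\tau$ as at a leaf. The
augmentation printed in \cite[Section~5.1.4]{KS26}, where the coordinates of
$W_\tau$ are called $\wh{\bar C}_\tau$, is
\begin{equation}\label{eq:printed}
 W_\tau=\Phi(\cG_\tau)+\sum_{i=1}^m(\cP^1_{\tau_i}-\cP_{\tau_i})\,
        \Phi(\cG_{\tau_i}).
\end{equation}
Here a child passes on only its own Galerkin step, and not the contributions
that it received from below. Section~\ref{sec:example} shows that this destroys
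second order. The \emph{corrected} integrator passes on $W_{\tau_i}$ instead:
\begin{equation}\label{eq:corrected}
 W_\tau=\Phi(\cG_\tau)+\sum_{i=1}^m(\cP^1_{\tau_i}-\cP_{\tau_i})W_{\tau_i}
       =\Phi(\cG_\tau)+\sum_{i=1}^m\cP_{\tau_i}^\perp W_{\tau_i}.
\end{equation}
In the notation of \cite{KS26}, one replaces
$Z_\tau^K=\bar C_\tau(t_1)\bigtimes_i\wh\bU^0_{\tau_i}$ by
$\wh{\bar C}_\tau\bigtimes_i\wh\bU^1_{\tau_i}$. This changes neither the
differential equations, nor their parallel solution, nor the rank bound $4r$.
For Tucker tensors, both formulas reduce to \eqref{eq:output}.

\paragraph{The augmented integrator.}
At inner nodes, \cite[Section~5.2]{KS26} sets
\begin{equation}\label{eq:augtree}
 W_\tau=\Phi(\cG_\tau^1),\qquad \cG_\tau^1=\cQ_\tau\prod_{i=1}^m\cP_{\tau_i}^1,
 \qquad \cP_\tau^1=\col_\tau(Y^0,W_\tau).
\end{equation}

\paragraph{Truncation.}
Both integrators end by truncating $\wh Y^1=W_{\bar\tau}$. Again we use only
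$\|Y^1-\wh Y^1\|\le c\vartheta$. For \cite[Algorithm~7]{CLS23}, this is proved
in \cite{CLS23} with $c$ depending only on $N$ and a bound for $\|\wh Y^1\|$.
The bound $\|Y^0\|+NBT$ serves for all steps, since each Galerkin step moves by
at most $Bh$ and truncation does not increase the norm.

\subsection{Robust error bound}

Let $\nu(t,Z)$ be the distance of $F(t,Z)$ from the tangent space at $Z$ of the
manifold of tensors with the same tree rank as $Z$. The tangency hypothesis of
\cite[Section~5.3]{KS26}, written out for both ranks, is the following.
\begin{itemize}
\item[A2$'$] In every step, $\nu(t_0,Y^0)\le\eps_r$. Moreover,
$\nu(t,Z)\le\eps_{2r}$ for $t\in[t_0,t_1]$ and all $Z$ of tree rank $2r$ in a
neighborhood of the ball $\|Z-Y^0\|\le Bh$.
\end{itemize}
This refers to the convention of \cite{KS26} that all bases in
\eqref{eq:pretree} have $2r_\tau$ columns. If one has fewer, we call the step
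\emph{deficient} and read ``tree rank $2r$'' as ``tree rank at most $2r$''. If
tangency is assumed on a fixed ball $\|Z\|\le\rho$ that contains the exact
solution in its interior, then A2$'$ holds as long as $\|Y^k\|+Bh<\rho$. As in
\cite[Theorem~5.1]{CLS23}, this follows inductively from the error bound when
that bound and $h$ are small enough.

\begin{theorem}\label{thm:tree}
Assume A1, A2$\,'$ and A3, and let $H$ be the height of $\bar\tau$.
\begin{itemize}
\item[(a)] The corrected parallel integrator \eqref{eq:corrected} satisfies
\eqref{eq:bound}.
\item[(b)] The augmented integrator \eqref{eq:augtree} satisfies
\eqref{eq:bound} with the factor $2N$ replaced by $9N\ee^{2HLh}$.
\end{itemize}
For (a), it suffices to assume A2 at every node $\tau\ne\bar\tau$ in place of
A2$\,'$.
\end{theorem}

We first express A2$'$ through projectors and extend Lemma~\ref{lem:pre}.

\begin{lemma}\label{lem:tangent}
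For continuous $F$, A2$\,'$ implies A2 at every node $\tau\ne\bar\tau$. If
$\tau$ is also an inner node and $\cS\le\cP_\tau$ is a column projector at
$\tau$, then for $t\in[t_0,t_1]$
\begin{equation}\label{eq:sub}
 \|\cS\cQ_\tau^\perp F(t,Z)\|\le\eps_{2r}\qquad\text{whenever }
 Z=(\cP_\tau-\cS)\cQ_\tau Z,\quad\|Z-Y^0\|\le Bh .
\end{equation}
\end{lemma}

\begin{proof}
Let a column projector $\cP$ and a row projector $\cQ$ at $\tau$ fix $Z$. Along a
curve of constant tree rank through $Z$, we can locally write $\mat_\tau$ as
$\bU\bV^*$ with smooth factors of full column rank. The derivative
$\dot\bU\bV^*+\bU\dot\bV^*$ at $Z$ is annihilated by $\cP^\perp\cQ^\perp$. Hence
\begin{equation}\label{eq:nu}
 \|\cP^\perp\cQ^\perp F(t,Z)\|\le\nu(t,Z).
\end{equation}
This gives the first bound in A2. Now take $\cQ=\cQ_\tau$ with basis $\bV$, and
$\cP\le\cD_\tau$ with a basis $\bU$ of at most $2r_\tau$ columns. By
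\eqref{eq:nesttree}, $\bU$ and $\bV$ are networks on the two sides of the edge
above $\tau$, so $\mat_\tau(Z)=\bU\bS\bV^*$ represents $Z$ with bond dimensions
at most $2r$. In a deficient step, the remaining claims follow from
\eqref{eq:nu} with $\cP=\cP_\tau$ and $\cP=\cP_\tau-\cS$.

Otherwise, let $\bU$ have exactly $2r_\tau$ columns, so that the bond dimensions
equal $2r$. Tensors of tree rank $2r$ exist: add two copies of $Y^0$ placed in
orthogonal subspaces at every leaf. Since minors are polynomials in the factors,
arbitrarily small perturbations of the factors of $Z$ give tree rank $2r$. The
projectors onto the ranges of $\bU$ and $\bV$ are continuous under these
perturbations, because both matrices have full column rank. Passing to the limit
in \eqref{eq:nu} gives $\|\cP^\perp\cQ_\tau^\perp F(t,Z)\|\le\eps_{2r}$. For
$\cP=\cP_\tau$ this is A2. For \eqref{eq:sub}, take $\cP=\cP_\tau-\cS+\cS'$ with
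a column projector $\cS'\le\cD_\tau-\cP_\tau$ of the same rank as $\cS$, so that
$\cS\le\cP^\perp$. There is room for $\cS'$ because
$\prod_i2r_{\tau_i}\ge4r_\tau$.
\end{proof}

\begin{lemma}\label{lem:pretree}
If A2 holds at all nodes $\tau\ne\bar\tau$, then
$\|\cP_\tau^\perp F^0\|\le|\tau|\eps_r$ and
$\|\cQ_\tau^\perp F^0\|\le(N-|\tau|)\eps_r$ at these nodes.
\end{lemma}

\begin{proof}
The identities \eqref{eq:split} hold at $\tau$. With \eqref{eq:pretree} they give
\[
 \|\cP_\tau^\perp F^0\|\le\eps_r+\|\cD_\tau^\perp F^0\|,\qquad
 \|\cQ_\tau^\perp F^0\|\le\eps_r+\|\cE_\tau^\perp F^0\| .
\]
Use \eqref{eq:tele} and $|\tau|=1+\sum_i|\tau_i|$. The first claim follows by
induction from the leaves. The second follows by induction from the root, where
$\cQ_{\bar\tau}^\perp=0$, since $1+(N-|\tau|)+\sum_{j\ne i}|\tau_j|=N-|\tau_i|$.
\end{proof}

Thus Lemma~\ref{lem:key} applies to every pair $\cP_\tau,\cQ_\tau$. For either
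integrator, put
\[
 a_\tau=\|\cQ_\tau X^1-W_\tau\| .
\]
Then $a_{\bar\tau}$ is the local error before truncation, and $a_\tau\le\mu$ at
the leaves by Lemma~\ref{lem:key}(b).

\begin{proof}[Proof of Theorem~\ref{thm:tree}(a)]
By \eqref{eq:nesttree}, the identity \eqref{eq:identity} holds for the children
of an inner node $\tau$, and $\cQ_\tau\cQ_{\tau_i}=\cQ_{\tau_i}$. Multiplying it
by $\cQ_\tau$ gives
\[
 \cQ_\tau=\cG_\tau+\sum_{i=1}^m\cP_{\tau_i}^\perp\cQ_{\tau_i}
 +\sum_{i=1}^m\cQ_\tau\cP_{\tau_1}\cdots\cP_{\tau_{i-1}}\,
   \cP_{\tau_i}^\perp\cQ_{\tau_i}^\perp .
\]
Apply this to $X^1$ and subtract \eqref{eq:corrected}. Since
$\cG_\tau=\cP_{\tau_1}\cE_{\tau_1}\ge\cP_{\tau_1}\cQ_{\tau_1}$,
Lemma~\ref{lem:key} yields $a_\tau\le\mu+\sum_i(a_{\tau_i}+\mu)$. By induction,
$a_\tau\le(2|\tau|-1)\mu$. At the root this is the bound $(2N-1)\mu$ of
\eqref{eq:local}, and we sum as before.
\end{proof}

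Part (b) needs one more lemma, because \eqref{eq:augtree} does not ensure
$\cP_\tau^1\ge\cP_\tau$ at inner nodes. As in \cite[proof of Theorem~4.1]{KS26},
intermediate times are controlled by the endpoint. By \eqref{eq:taylor}, $X(t)$
is within $Mh^2\le2\eta$ of the segment from $Y^0$ to $X^1$, so
\begin{equation}\label{eq:chord}
 \|\cG^\perp X(t)\|\le\|\cG^\perp X^1\|+2\eta
 \qquad\text{for every $\cG$ that fixes $Y^0$.}
\end{equation}

\begin{lemma}\label{lem:update}
Under A1 and A2$\,'$, the augmented integrator satisfies
$b_\tau:=\|(\cP_\tau^1)^\perp X^1\|\le\ee^{Lh}a_\tau+6\mu$ for all
$\tau\ne\bar\tau$.
\end{lemma}

\begin{proof}
We drop the index $\tau$ and put $\cR=(\cP^1)^\perp$. Since $\cR W=0$,
\[
 \cR X^1=\cR(\cQ X^1-W)+\cR\cP^\perp\cQ^\perp X^1+\cR\cP\cQ^\perp X^1 .
\]
The first two terms contribute at most $a+\mu$. The third vanishes at a leaf,
and it remains to bound it by $Lha+5\mu$ at an inner node.

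For $0<s<1$, let $\cS_s$ be the spectral projector of $\cP\cR\cP$ for the
eigenvalues in $(s,1]$. It is a column projector with $\cS_s\le\cP$ and
$\cS_sY^0=0$. Since $\int_0^1\cS_s\,ds=\cP\cR\cP$, every tensor $Z$ satisfies
$\|\cR\cP Z\|^2=\int_0^1\|\cS_sZ\|^2\,ds$. The tensor $(\cP-\cS_s)\cQ X(t)$ is
within $Bh$ of $Y^0$ and within $\eta+\|\cS_sX(t)\|$ of $X(t)$. Hence
\eqref{eq:sub} gives
\[
 \|\cS_s\cQ^\perp\dot X(t)\|\le\eps_{2r}+L\eta+L\|\cS_sX(t)\| .
\]
Taking the $L^2(0,1)$ norm in $s$, we obtain
\[
 \|\cR\cP\cQ^\perp\dot X(t)\|\le\eps_{2r}+L\eta+L\|\cR\cP X(t)\| .
\]
By Lemma~\ref{lem:key}(a), $\|\cR X^1\|\le\|X^1-W\|\le a+\eta$. Together with
\eqref{eq:chord}, this gives $\|\cR\cP X(t)\|\le\|\cR X(t)\|+\eta\le a+4\eta$.
Integration in $t$ now yields
$\|\cR\cP\cQ^\perp X^1\|\le h(\eps_{2r}+5L\eta+La)\le5\mu+Lha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(b)]
Let $\tau$ be an inner node and $\beta=\sum_ib_{\tau_i}$. By \eqref{eq:tele},
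$\|\cQ_\tau X^1-\cG_\tau^1X^1\|\le\beta$. Since
$\|\cQ_\tau^\perp X^1\|\le\eta$, \eqref{eq:chord} gives
$\|(\cG_\tau^1)^\perp X(t)\|\le\beta+3\eta$. By \eqref{eq:gronwall},
\[
 a_\tau\le\beta+(\ee^{Lh}-1)(\beta+3\eta)\le\ee^{Lh}\beta+3\mu .
\]
Lemma~\ref{lem:update} turns this into
$a_\tau+6\mu\le9\mu+\ee^{2Lh}\sum_i(a_{\tau_i}+6\mu)$. By induction over the
height, $a_{\bar\tau}\le9N\ee^{2HLh}\mu$, and we sum as before.
\end{proof}

\subsection{A counterexample for the printed augmentation}\label{sec:example}

The following statement concerns formula \eqref{eq:printed} as it appears in the
October 2026 version of \cite{KS26}. We have not examined the accompanying code.

\begin{proposition}
On the tree $((1,2),3)$ there is an autonomous problem satisfying A1, A2$\,'$
and A3 with $T=1$ and $\delta=\eps_r=\eps_{2r}=0$ such that, for all $n\ge2$,
the integrator \eqref{eq:printed} with $h=1/n$ and $\vartheta=h^3$ has the error
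$\|Y^n-A(t_n)\|\ge h/7$. Hence it does not satisfy \eqref{eq:target}.
\end{proposition}

\begin{proof}
Let $\sigma=(1,2)$, $n_1=n_2=n_3=3$, $\bJ x=(-x_2,x_1,0)^\top$ and
\[
 F(Y)=\frac{Y\times_1\bJ}{\max(1,\|Y\|)} .
\]
Then A1 holds with $B=L=M=1$. The curve $s\mapsto Y\times_1\ee^{s\bJ}$ has
constant tree rank, so $\nu\equiv0$. Write $[x]=x\otimes e_1\otimes e_1$, and let
$Y^0=[u]$ for a real unit vector $u$ with third entry $z\in(0,1)$. Put
$\omega=\|\bJ u\|=\sqrt{1-z^2}$ and $v=\bJ u/\omega$.

By \eqref{eq:pretree}, $\cP_1$ projects mode 1 onto $\operatorname{span}(u,v)$,
and $\cP_\sigma=\cQ_3$ projects modes 1 and 2 onto
$\operatorname{span}(u,v)\otimes e_1$. The field $F$ maps the space of tensors
$[x]$ to itself, and on this space $\cG_{\bar\tau}$, $\cG_\sigma$ and $\cG_3$
all act as $\cP_1$. Since $\bJ$ is skew-symmetric, all three Galerkin steps
return $[u^+]$ with
\[
 u^+=\cos(\omega h)\,u+\sin(\omega h)\,v .
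\]
Both $\cP_\sigma$ and $\cP_3$ fix $[u^+]$, so the sum in \eqref{eq:printed}
vanishes at the root and $\wh Y^1=[u^+]$. This tensor has rank one and norm one,
and truncation leaves it unchanged.

Thus each step multiplies $z$ by $\cos(h\sqrt{1-z^2})$, whereas $z$ is constant
along the exact solution. Start from $z=1/\sqrt2$. Every factor is then positive
and at most $\cos(h/\sqrt2)\le\ee^{-h^2/4}$. After $n=1/h$ steps, the error is
at least $(1-\ee^{-h/4})/\sqrt2\ge h/7$.
\end{proof}

\end{document}
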